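# Symmetry Is the Only Obstacle to Minimal-Change Planning with Local Horn Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the coherence update semantics, an action retains a maximal set of consequences of the previous state. Once the ontology contains conjunctions, this set is no longer unique. We ask when one such set can be selected without looking at the names of objects.

For every Horn ontology given by Datalog rules and constraints, we define a deterministic, name-independent *canonical* update operator. It compiles into PDDL in time polynomial in the size of the rules and actions. Our main theorem concerns *local* ontologies, which include all Horn-ALCHIQ TBoxes: if any name-independent operator, computable or not, achieves minimal change on all inputs, then the canonical operator does.

For Horn-ALCHI, such an operator exists exactly if one is definable by PDDL derived predicates without an order on objects, and this is decidable in 2ExpTime. For arbitrary local ontologies, existence is undecidable. For ELH and Horn DL-Lite, a variant of the operator achieves minimal change for every action whose effects mention only its parameters and constants.

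## 1 Introduction

A classical planning action lists the facts that it adds and deletes. In the presence of an ontology this list is incomplete, since a deleted fact may still be entailed and an added fact may contradict old ones. The *coherence update semantics* (De Giacomo et al. 2021) therefore keeps a maximal set of old consequences that is compatible with the requested effects. In DL-Lite without conjunction, this set is unique.

Borgwardt, Nhu, and Röger (2025) built the planning formalism of *ceKABs* on this semantics and compiled it into PDDL. They conjectured that the approach extends to other description logics (DLs), given a suitable update semantics expressible in stratified Datalog¬. They left open whether there is one for logics with conjunction. Such logics give rise to two kinds of choice.

**Example 1.** Consider the axioms

∃on⁻ ⊑ Blocked,  Fragile ⊓ Blocked ⊑ AtRisk,  Narrow ⊑ (≤1 on⁻)

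and the state {on(b₁,b₃), on(b₂,b₃), Fragile(b₃)}. To delete AtRisk(b₃), we can give up Fragile(b₃). Alternatively, we can give up Blocked(b₃) and both on-facts. A preference between predicates settles this choice.

**Example 2.** If we insert Narrow(b₃) instead, exactly one on-fact has to go. The two candidates differ only in the names b₁ and b₂. A deterministic semantics must either remove both, or let the validity of plans depend on how objects are named.

An input like Example 2 rules out any semantics that is deterministic, name-independent and minimally changing. If an ontology has no such input, a semantics exists in the abstract: choose a symmetric result for each isomorphism class of inputs. This gives no efficient algorithm, because it requires computing automorphisms and canonical forms. We show that both can be avoided.

1. We define a *canonical operator* for all rule ontologies. It agrees with the coherence semantics whenever that has a unique result, and it compiles polynomially into PDDL (Proposition 1, Theorem 2).
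2. For local ontologies, it achieves minimal change on all inputs whenever any name-independent operator does (Theorem 1). Roughly, locality says that inference does not store new links between previously unlinked objects.
3. For ELH and Horn DL-Lite, and actions without quantified effects, a variant that sees the action's arguments always achieves minimal change (Theorem 3). This is impossible for EL⊥.
4. For guarded two-variable rules without equality and constants, which cover Horn-ALCHI, the existence of a name-independent minimal-change operator is decidable. It is equivalent to definability by derived predicates without an order (Theorem 4). For local ontologies it is undecidable (Theorem 5).

### 1.1 Closely Related Work

Borgwardt, Nhu, and Röger (2026) extend ceKABs to Horn DL-Lite by ranking the conjuncts of each axiom. Their result is maximal among the ABoxes that respect the ranking, which differs from the maximality required here. For example, take A ⊓ B ⊑ D and B ⊓ C ⊑ D, with the left conjunct ranked lower in each axiom. Deleting D(o) from {A(o), B(o), C(o)} then removes A(o) and B(o), although removing B(o) suffices. Other formula-based approaches pick an arbitrary maximal set or intersect all of them (Calvanese et al. 2010; Lenzerini and Savo 2012).

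Name independence is the *genericity* of Chandra and Harel (1980). Our operator uses Weisfeiler–Leman refinement (Cai, Fürer, and Immerman 1992) and the ordering of types by Abiteboul and Vianu (1995). Impossibility proofs by symmetric covers go back to Angluin (1980).

The closest technical precedent comes from constraint satisfaction. Butti and Dalmau (2020) relate solutions that respect color refinement to symmetric polymorphisms; see also Kun et al. (2012), Carvalho and Krokhin (2014), and Barto, Butti, and Dalmau (2024). From this literature we borrow the representation of rational distributions by tuples modulo coordinate permutations. Those results concern satisfiability over a fixed finite template. We need maximality, and our ontologies need not have a finite template. The order argument in Section 4 is inspired by cycle reversion in finite model reasoning (Ibáñez-García, Lutz, and Schneider 2014).

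## 2 Preliminaries

We write X+f for X ∪ {f}. For a tuple c of length ℓ and a map ρ: {1,…,j} → {1,…,ℓ}, we set $c\rho=(c_{\rho(1)},\dots,c_{\rho(j)})$.

### 2.1 Rule Ontologies

A *rule* has the form φ → η. Here φ is a possibly empty conjunction of atoms over variables and constants, and η is an atom, an equation, or ⊥. Rules of the last two kinds are *constraints*.

A *rule ontology* T is a finite set of rules over a finite signature. Each predicate is either *stored* or *auxiliary*, and only stored predicates occur in states and effects. We fix w ≥ 2 that bounds all arities and the number of distinct terms in each rule. A rule instance is given by the tuple e of values of its terms, so its atoms have the form q(eρ).

Let O be a finite nonempty set of objects containing the constants of T, and let X be a set of facts over O.

- lm(X) is the least superset of X closed under all instances over O of the rules with atomic heads.
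- X is *consistent* if lm(X) satisfies all constraints, where distinct objects are unequal.
- The *closure* cl(X) is the set of stored facts in lm(X).

We call T *local* if, for all O and all sets X of stored facts, each fact in cl(X) has at most one non-constant object or has all its non-constant objects together in one fact of X. It suffices that every stored head atom with at least two variables has all its variables in one stored body atom.

We call T *2-guarded* if all predicates are unary or binary, there are no constants or equations, and each rule has either one variable or two variables that occur together in a body atom. Such ontologies are local.

A Horn-ALCHIQ TBox can be rewritten in exponential time into a rule ontology with w = 3 and polynomially many predicates, preserving consistency and entailed assertions (Eiter et al. 2012). Names introduced by normalization are auxiliary. The rules are local, since they derive role assertions only between already linked objects. For Horn-ALCHI they are 2-guarded. We identify TBoxes with their rewritings.

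Locality also permits the blocks-world extensions suggested by Borgwardt, Nhu, and Röger (2025): functional roles with subroles, Table(x) → x = t, the rule on(x,y) ∧ Block(y) → on_block(x,y), and acyclicity of on via an auxiliary transitive closure.

### 2.2 Updates

An *update* U = (U⁺,U⁻) consists of stored facts to be inserted and deleted. A set X is *admissible* if it is consistent and cl(X) ∩ U⁻ = ∅. Subsets of admissible sets are admissible. The update is *compatible* if U⁺ is admissible.

An *input* I = (O,s,U) consists of a set of objects, a consistent state, and a compatible update. Throughout, F denotes cl(s). An *outcome* of I is an admissible set X with

U⁺ ⊆ X ⊆ F ∪ U⁺.

The maximal outcomes are the results permitted by the coherence update semantics.

**Definition 1.** An *operator* maps every input to the closure of one of its outcomes. It is *coherent* if this outcome can always be taken to be maximal. It is *generic* if it commutes with all bijective renamings of objects that fix the constants.

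An *automorphism* of I is such a renaming that preserves O, s, U⁺ and U⁻. A set of facts is *invariant* if every automorphism preserves it.

A maximal outcome X equals cl(X) ∩ (F ∪ U⁺). Hence, if a generic coherent operator exists, every input has an invariant maximal outcome.

### 2.3 PDDL and ceKABs

We follow Borgwardt, Nhu, and Röger (2025). A ceKAB task has an ontology, actions with conditional effects, a finite set O of objects, an initial state, and an atomic goal. We assume |O| ≥ 2. Conditions are first-order combinations of state atoms and unions of conjunctive queries, the latter evaluated with respect to the ontology.

The triggered effects of a ground action form an update U. The action is applicable if its precondition holds and U is compatible. Given an operator, the successor state is its value on (O,s,U).

PDDL *derived predicates* are defined by stratified rules with first-order bodies. They express exactly the queries of least fixed-point logic (Grundke and Röger 2026), and thus those of inflationary fixed-point logic (Gurevich and Shelah 1986). A *compilation scheme* translates the domain independently of the task, translates initial states and goals in polynomial time, and preserves plan existence.

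## 3 The Canonical Update Operator

We group indistinguishable facts into blocks, and keep or discard each block as a whole.

Given an input, we color all tuples over O of length at most k = 2w. The initial color of c records its length, which entries are equal to each other or to which constants, and which facts p(c) belong to F, U⁺ and U⁻. In each round, the new color of c consists of:

- its old color;
- for each ρ, the old color of cρ;
- for each ρ, the multiset of old colors of the tuples d with dρ = c.

Here ρ ranges over the applicable maps between index sets of size at most k. After each round, colors are sorted lexicographically and replaced by their ranks. We stop when no color class splits. The final *classes* have three properties.

- **(C1)** Tuples in one class have the same initial color.
- **(C2)** If C is a class, then so is Cρ = {cρ : c ∈ C}.
- **(C3)** All fibers of the map C → Cρ have the same size.

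Indeed, the second component of the color places Cρ inside one class. The third gives every member of that class the same number of preimages in C.

A *block* is a set p(C) = {p(c) : c ∈ C} for a class C. By (C1), the sets F, U⁺ and U⁻ are unions of blocks.

**Definition 2.** Fix a priority order on the stored predicates. The *canonical operator* starts with X = U⁺ and visits the blocks B ⊆ F, ordered by predicate and then by color. It adds B to X whenever X ∪ B is admissible. Finally, it returns cl(X).

The *counting-free operator* is defined in the same way, with sets in place of multisets. Its classes satisfy (C1) and (C2).

We first show that inference respects classes.

**Lemma 1.** *Assume (C1) and (C2), and let X be a union of stored blocks.*

*(a) lm(X) is a union of blocks.*

*(b) Whether q(d) ∈ lm(X+p(c)) depends only on p, q and the class of the concatenation cd.*

*(c) If f and g lie in the same block, then X+f is admissible iff X+g is.*

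*Proof.* We prove (b) by induction on the height of a derivation of q(d). Let c′d′ be in the class of cd. If q(d) ∈ X, then q(d′) ∈ X by (C2). If q(d) = p(c), then d′ = c′ by (C1).

Otherwise q(d) is the head of a rule instance e, with d = eρ. The tuple ce has length at most k. By (C2), its class contains a tuple c′e′ with e′ρ = d′. By (C1), e′ is an instance of the same rule. For every body atom r(eσ), the tuples c(eσ) and c′(e′σ) lie in one class. By induction the body of e′ holds in lm(X+p(c′)), and hence so does q(d′).

Part (a) is the same argument without an added fact.

For (c), inadmissibility of X+p(c) is witnessed by a violated constraint instance e or a derived fact q(e) ∈ U⁻. Given c′ in the class of c, choose c′e′ in the class of ce by (C2). By (b) and (C1), e′ is a witness for X+p(c′). ∎

**Proposition 1.** *For every rule ontology, both operators are generic, depend on s only through cl(s), and run in time $(|T|+|O|)^{O(w)}$. If an input has a unique maximal outcome, they return its closure.*

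*Proof.* The construction uses neither object names nor s itself. The numbers of tuples, index maps, rounds, blocks and rule instances are all within the stated bound.

A unique maximal outcome contains every outcome, so it equals U⁺ ∪ {f ∈ F : U⁺+f is admissible}. By Lemma 1(c) it is a union of blocks, and the operators accept exactly the blocks contained in it. ∎

In Example 2, the two on-facts form one block and are both removed. All other old consequences, including Blocked(b₃), are retained.

### 3.1 Symmetry Is the Only Obstacle

Facts in one block need not be related by an automorphism. The operator might therefore discard a block that a stronger algorithm could split. We show that there is always another input in which the blocks become true orbits, while the relevant conflicts stay the same.

**Lemma 2.** *Let T be local and let I be an input with classes satisfying (C1)–(C3). There are a finite set $\hat O$ of objects, a group G of permutations of $\hat O$ fixing the constants, and an injective map $B\mapsto\hat B$ from blocks to G-orbits of facts over $\hat O$ with the following properties. We extend the map to unions of blocks, and take admissibility over $\hat O$ with respect to $\widehat{U^-}$.*

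*(a) $\hat F$ is consistent and $\mathrm{cl}(\hat F)=\hat F$.*

*(b) A union Y of stored blocks is admissible iff $\hat Y$ is.*

*(c) For such Y, if f ∈ B and Y+f is admissible, then $\hat Y+g$ is admissible for every $g\in\hat B$.*

*Proof.* Let m be a common multiple of all class sizes. View an ℓ-tuple u over Oᵐ as an ℓ × m matrix with columns u[1],…,u[m]. For a class C, let $\hat C$ consist of the matrices whose columns list every member of C exactly m/|C| times.

Let $\hat O$ be the union of the sets $\hat C$ over all classes of single objects. Each constant a forms a singleton class, and we identify a with (a,…,a). Let G = Sym(m) permute coordinates, and put $\widehat{p(C)}=p(\hat C)$.

Every $\hat C$ is a single G-orbit. By (C3), $\hat C\rho\subseteq\widehat{C\rho}$. Both sides are orbits, so

$$\hat C\rho=\widehat{C\rho}.\tag{1}$$

In particular, the entries of every tuple in $\hat C$ belong to $\hat O$.

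*Projection.* Let Z be a set of facts over $\hat O$, and let Z[i] be its projection to coordinate i. Each column of a rule instance is a rule instance, so lm(Z)[i] ⊆ lm(Z[i]).

A violated constraint is violated in some column; for equations, this holds because distinct objects of $\hat O$ differ in some coordinate. A fact in $\widehat{U^-}$ has all its columns in U⁻. Thus Z is consistent (admissible) whenever every Z[i] is.

This proves the consistency of $\hat F$ and the forward direction of (b). It also proves (c), since each projection of $\hat Y+g$ is contained in Y+f′ for some f′ ∈ B, which is admissible by Lemma 1(c).

*Lifting.* We claim that q(d) ∈ lm(Y) implies $q(\hat D)\subseteq\mathrm{lm}(\hat Y)$, where D is the class of d. This is clear for facts of Y.

Suppose q(d) is derived by a rule instance e from a class E, with d = eρ. Every $u\in\hat E$ is an instance of the same rule. By (1) and induction, its body holds in $\mathrm{lm}(\hat Y)$. So all facts in $q(\hat E\rho)=q(\hat D)$ are derived, which proves the claim.

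If e is a violated constraint instance, the same argument shows that the body holds at every $u\in\hat E$. Since e is a column of u, an equation that fails at e also fails at u. A derived fact in U⁻ lifts to facts in $\widehat{U^-}$. This completes (b).

*Closure.* Let $p(u)\in\mathrm{cl}(\hat F)$. By locality, all non-constant entries of u occur in a tuple $v\in\hat C$, for some class C of tuples of length at most w. Append the constants of u to v and to every member of C. By (C1) and (C2), the resulting set is again a class.

Now (1) gives $u\in\hat D$ for some class D. By projection, p(u[1]) ∈ cl(F) = F. Hence p(D) ⊆ F and $p(u)\in\hat F$. ∎

**Theorem 1.** *For every local rule ontology, the following are equivalent.*

1. *Every input has an invariant maximal outcome.*
2. *Some generic operator is coherent.*
3. *The canonical operator is coherent.*

*Proof.* We have already seen 3 ⇒ 2 ⇒ 1. Suppose that the canonical operator computes a non-maximal outcome X on some input. Choose f ∈ F∖X such that X+f is admissible.

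Let I′ have objects $\hat O$, state $\hat F$, insertions $\hat X$ and deletions $\widehat{U^-}$. By Lemma 2(a,b), this is an input with a closed state, and G acts on it by automorphisms.

An invariant outcome of I′ that properly contains $\hat X$ would contain $\hat B$ for some block B ⊆ F∖X. The canonical operator rejected B when its current set was a subset of X. Thus X ∪ B is inadmissible, and by Lemma 2(b) so is $\hat X\cup\hat B$.

Hence $\hat X$ is the only invariant outcome of I′. It is not maximal, by Lemma 2(c) applied to f. So statement 1 fails. ∎

In particular, the priority order influences which outcome is selected, but not whether the canonical operator is coherent.

Lemma 2 is also informative when T has no generic coherent operator. On the symmetrized input $(\hat O,\hat F,(\widehat{U^+},\widehat{U^-}))$, the same argument shows that no generic operator retains a proper superset of $\hat X$.

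One may ask for a maximal outcome on each individual input that has an invariant one. This is intractable.

**Proposition 2.** *Let T = {A ⊓ ∃r.A ⊑ ⊥}, with stored predicates A, r and t. Unless P = NP, no generic polynomial-time operator returns a maximal outcome on every input that has an invariant maximal outcome.*

*Proof.* Given a CNF formula, take all literals and two copies of each clause as objects. The state asserts A of every object. Insert r in both directions between complementary literals, between the two copies of each clause, and between each copy and its literals. Also insert a directed t-path through all literals.

Maximal outcomes correspond to maximal independent sets of the r-graph. All automorphisms fix the literals, and exchanging the two copies of a clause is an automorphism. An invariant independent set therefore contains no clause copy. It is maximal exactly if it is a satisfying assignment. Running the operator and testing its result for maximality would decide satisfiability. ∎

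### 3.2 Compilation to PDDL

We use a standard simulation (Dantsin et al. 2001). Given a deterministic Turing machine, a signature, and d in unary, one can construct in polynomial time a stratified Datalog¬ program with the following property. On every database with n ≥ 2 objects, a successor relation and its endpoints, it derives the relations that the machine outputs within nᵈ steps. Time points and tape positions are represented by d-tuples.

**Theorem 2.** *Under the canonical operator, ceKABs with rule ontologies have a polynomial-time compilation scheme into PDDL with derived predicates. Plans of length n correspond bijectively to compiled plans of length 2n. Plan existence is ExpSpace-complete.*

*Proof.* By Proposition 1, a machine of size polynomial in |T| tests compatibility and computes the operator in |O|ᵈ steps, where d = O(w log |T|). The simulation yields a program that reads the state and request facts encoding U. It derives *incompatible*() if U is incompatible, and otherwise derives *new_p*(c) for each p(c) in the result.

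The translation of the initial state adds an arbitrary successor relation with endpoints. The result does not depend on this choice, because the operator is generic. Conditions are evaluated over the state and a renamed copy of the rules that computes lm(s).

We now use the two-phase construction of Borgwardt, Nhu, and Röger (2025). Each original action requires ¬*updating*(), records its effects as request facts, and sets *updating*(). One further action requires *updating*() ∧ ¬*incompatible*(). It replaces each stored relation p by *new_p* and clears the requests and the flag. The goal additionally requires ¬*updating*().

The two kinds of actions must alternate. By induction, each pair is applicable exactly if the original action is, and it produces the same successor state. This gives the correspondence of plans.

The same authors show that plan existence is in ExpSpace for PDDL with derived predicates, and ExpSpace-hard for ceKABs with an empty TBox. With an empty TBox maximal outcomes are unique, so Proposition 1 transfers the lower bound. ∎

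For a DL TBox, queries in conditions may also refer to anonymous objects. They are then evaluated by their own rewritings (Borgwardt et al. 2022). The compilation is polynomial in the total size of the rewritings, which may be exponential in the TBox.

### 3.3 Actions without Quantified Effects

Call an action *simple* if its effect atoms contain only parameters and constants, as in STRIPS. Its conditions are unrestricted. A ground simple action supplies an ordered list of *named* objects, namely its arguments and constants. This list contains all objects of its update.

We adapt the canonical operator in two ways. Named objects are treated like constants in the initial coloring. Blocks whose first argument is unnamed are visited first. The result commutes with simultaneous renaming of the state and the ground action. Theorem 2 still applies if each action also records its named objects.

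By Horn DL-Lite we mean $\textit{DL-Lite}_{horn}^{(\mathcal{HF})}$, in which functional roles have no subroles (Artale et al. 2009).

**Theorem 3.** *For every ELH or Horn DL-Lite TBox and every applicable ground simple action, the adapted operator computes a maximal outcome.*

*Proof.* Let X be the current set when block B is visited. It suffices to show that X ∪ B is admissible whenever X+f is admissible for some f ∈ B. Blocks over named objects alone are singletons, so we may assume that B mentions an unnamed object.

*ELH.* Every ABox is consistent, and U⁻ mentions only named objects. The concept assertions entailed about an object depend only on the part of the ABox reachable from it. Role assertions are entailed only by assertions on the same pair.

While blocks with an unnamed first argument are visited, everything reachable from a named object lies in U⁺. All these blocks are accepted.

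The remaining case is B = {r(a,c) : c ∈ C}, with a named and C a class of unnamed objects. The relation of lying in the same class is a simulation from X ∪ B to X+f. Indeed, assertions of X are matched by (C2), and every assertion of B is matched by f. Simulations preserve ELH-entailed concept assertions. So X ∪ B entails no more facts over named objects than X+f does.

*Horn DL-Lite.* Admissibility decomposes into three kinds of tests: on the basic concepts asserted for one object, on the role assertions over one pair, and on two role assertions violating functionality.

The first two tests succeed whenever they concern an unnamed object. All relevant facts then come from the consistent set F, and U⁻ does not mention that object. For named objects and pairs of them, X ∪ B and X+f assert the same basic concepts and roles.

Finally, a new functionality violation would involve some g ∈ B and a fact of U⁺, because F is consistent. But X+g is admissible by Lemma 1(c). ∎

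**Example 3.** No such result holds for EL⊥. Take the axiom ∃r.A ⊓ ∃t.(∃r.A ⊓ ∃t.⊤) ⊑ ⊥ and the state {r(b,a), r(c,a), t(b,c), t(c,b)}. Insert A(a). Every maximal outcome omits exactly one of the four old facts, so none is invariant under exchanging b and c.

## 4 Recognizing Ontologies with a Generic Coherent Operator

Theorem 1 does not tell us which ontologies satisfy its conditions, and Theorem 2 uses an auxiliary order. We address both points for 2-guarded ontologies.

### 4.1 Obstructions

Let T be 2-guarded. Imagine adding one random fact from a rejected block, and recording how likely each set of atoms is to be entailed at a given object or pair. For Horn rules, only the order of these probabilities will matter.

For V = {x} or V = {x,y}, let At(V) be the set of all atoms over V, including atoms such as r(x,x). A *type* is a subset of At(V) that satisfies all rule instances over V.

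A *profile* is a map ω from subsets of At(V) to ℚ ∩ [0,1] such that:

- **(P1)** ω(∅) = 1, and S ⊆ S′ implies ω(S) ≥ ω(S′).
- **(P2)** If ω(S+α) = ω(S) and S ⊆ S′, then ω(S′+α) = ω(S′).
- **(P3)** For each rule instance S → α over V we have ω(S+α) = ω(S), and for each S → ⊥ we have ω(S) = 0.

A *label* λ = (ω,M) consists of a profile and a type over the same V. The type describes the old state. The *weight* of an atom α in λ is ω({α}).

A binary label λ has a *reversal* λ⁻, obtained by exchanging x and y, and a *restriction* λ|x to {x}. A set of labels is *closed* if it contains the reversal and restriction of each binary member.

A *cell* (λ,α) consists of a label and a stored atom containing all its variables. It is *open* if α ∈ M and α has weight less than 1.

Let Λ be closed. *Propagation* from a cell (λ₀,α₀) yields the least family of atom sets $(D_\lambda)_{\lambda\in\Lambda}$ such that:

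- $\alpha_0\in D_{\lambda_0}$;
- each $D_\lambda$ contains the stored atoms of weight 1 and is closed under the rules with atomic heads;
- for binary λ, $D_{\lambda^-}$ is the reversal of $D_\lambda$, and $D_{\lambda|x}=D_\lambda\cap\mathrm{At}(\{x\})$.

Propagation *fails* if some $D_\lambda$ contains a stored atom of weight 0 or the body of a constraint instance.

**Definition 3.** An *obstruction* is a finite closed set of labels that has an open cell of positive weight, and in which propagation fails from every open cell.

**Lemma 3.** *If the counting-free operator is not coherent, there is an obstruction in which at most four labels have open cells.*

*Proof.* Let X be a non-maximal outcome computed by the operator. Choose f ∈ F∖X with X+f admissible, and let B be its block. By Lemma 1(c), X+g is admissible for all g ∈ B.

Let C be a class of single objects or of pairs of distinct objects. For c ∈ C, write S(c) for the instantiation of an atom set S at c, and define

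$$Z(c,S)=\{g\in B: S(c)\subseteq\mathrm{lm}(X+g)\},$$

$$\omega_C(S)=\max_{c\in C}\frac{|Z(c,S)|}{|B|},\qquad M_C=\{\alpha:\alpha(c)\in\mathrm{lm}(B)\}.$$

By Lemma 1(a), $M_C$ does not depend on c. It is a type because B ⊆ F is consistent. Properties (P1) and (P3) are immediate.

For (P2), first note that whether Z(c,S+α) = Z(c,S) does not depend on c ∈ C. Indeed, given p(e) ∈ B and c′ ∈ C, choose e′c′ in the class of ec by (C2). By Lemma 1(b), adding p(e′) ∈ B entails the same atoms at c′ as adding p(e) does at c.

Now suppose $\omega_C(S+\alpha)=\omega_C(S)$. At a tuple attaining the maximum for S+α, the two Z-sets coincide. They therefore coincide throughout C. For S′ ⊇ S we obtain Z(c,S′) ⊆ Z(c,S) ⊆ Z(c,{α}) for all c ∈ C, which proves (P2). Taking S = ∅ also shows that α has weight 1 exactly if every X+g entails all of α(C).

Let Λ consist of the labels $\lambda_C=(\omega_C,M_C)$. It is closed by (C2). Atoms describing facts of X have weight 1, and atoms describing facts of U⁻ have weight 0.

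The cell describing f has positive weight and its atom lies in $M_C$. If its weight were 1, then X+f would entail B, and B would have been accepted. So this cell is open.

Next, let $(\lambda_C,\alpha)$ be any open cell. Then α(C) is a block in F∖X, so X ∪ α(C) is inadmissible. Instantiate the sets obtained by propagation from this cell at all objects and all pairs of distinct objects, according to their labels. The resulting set of facts contains X ∪ α(C). It is closed under the rules, because each rule instance involves at most two objects and the sets agree on overlaps. It therefore contains a violated constraint body or a fact of U⁻, so propagation fails.

Finally, by guardedness, lm(B) links two distinct objects only if B does. Its facts about objects not occurring in B lie in lm(∅) and have weight 1. Open cells thus arise only from classes of tuples drawn from a fact of B. There are at most two such classes of objects and two of pairs. ∎

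**Lemma 4.** *If there is an obstruction, then some input has no invariant maximal outcome.*

*Proof.* Let Λ be an obstruction.

*Step 1: Distributions.* For λ = (ω,M) ∈ Λ and a positive integer n, define

$$\mu_\lambda(S)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\,\omega(S')^n .$$

If ω(S) = 0, all terms vanish. If ω(S+α) = ω(S) for some α ∉ S, the terms cancel in pairs by (P2). In all other cases, ω(S) is positive and strictly larger than ω(S′) for every S′ ⊋ S. Then $\mu_\lambda(S)>0$ for sufficiently large n. Fix one such n for all labels.

Möbius inversion gives

$$\sum_{S'\supseteq S}\mu_\lambda(S')=\omega(S)^n.\tag{2}$$

So $\mu_\lambda$ is a rational probability distribution. By (P1)–(P3) and the two vanishing cases, it is supported on types. Since (2) determines the distribution, $\mu_{\lambda|x}$ is the marginal of $\mu_\lambda$, and $\mu_{\lambda^-}$ is its reversal.

*Step 2: A symmetric graph.* Let m be a common denominator of all these probabilities. A *λ-word* is a sequence of m types, tagged with λ, in which each S occurs $m\mu_\lambda(S)$ times. Let W₁ and W₂ be the sets of words with unary and binary labels, respectively. Restricting or reversing a word in W₂ entry by entry gives another word.

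The objects are the triples (b,u,z) with b ∈ {0,1}, u ∈ W₁ and z ⊆ W₂. Such an object carries the word u. For each e ∈ W₂ and z ⊆ W₂, we join

(0, e|x, z)  and  (1, e⁻|x, z △ {e}),

where △ is symmetric difference. This ordered pair carries the word e, and the opposite pair carries e⁻. The third components determine e, so no pair receives two words.

Let $K_\lambda$ be the set of objects or ordered pairs whose word has label λ. The following maps preserve every $K_\lambda$:

- permuting the m positions in all words, including those in z;
- replacing z by z △ z₀, for a fixed z₀;
- replacing (b,u,z) by (1−b, u, {e⁻ : e ∈ z}).

The group G that they generate is transitive on each $K_\lambda$. The third map adjusts the side of the first entry, the first map adjusts the word, and the second adjusts z. In particular, for binary λ, $K_\lambda$ projects onto $K_{\lambda|x}$.

*Step 3: The input.* Suppose we assign types to all objects and joined pairs, compatibly with restriction and reversal. The resulting facts form a model of T, because a two-variable rule can match two distinct objects only if they are joined.

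The types M of the labels give one such model. Let s be its stored part, which is consistent and closed. The first entries of the words give another model J.

Let U⁺ be the union of the sets $\alpha(K_\lambda)$ over all cells of weight 1, and let U⁻ be the corresponding union for weight 0. By (2), J contains U⁺ and avoids U⁻. We thus have an input, and G acts on it by automorphisms.

Take an open cell (λ,α) of positive weight. Some λ-word contains α in its first entry, so J contains a fact of s∖U⁺. Hence U⁺ is not a maximal outcome.

Suppose an invariant outcome Y properly contains U⁺. Then Y contains $\alpha_0(K_{\lambda_0})$ for some open cell (λ₀,α₀). The sets

$$\{\beta:\beta(K_\lambda)\subseteq\mathrm{lm}(Y)\}\qquad(\lambda\in\Lambda)$$

satisfy all conditions of propagation from this cell. For restrictions, this uses the surjectivity from Step 2. Since propagation fails, Y is inadmissible, a contradiction. ∎

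### 4.2 Definability and Decidability

**Theorem 4.** *For every 2-guarded ontology, and hence every Horn-ALCHI TBox, the following are equivalent.*

1. *Some generic operator is coherent.*
2. *There is no obstruction.*
3. *The counting-free operator is coherent.*
4. *Some coherent operator is definable from s, U⁺ and U⁻ by PDDL derived predicates, without constants or an order on objects.*

*Given the ontology or TBox and its stored predicates, deciding these conditions is in 2ExpTime. For Horn-ALCHI TBoxes it is ExpTime-hard.*

*Proof.* Lemma 4 gives 1 ⇒ 2, and Lemma 3 gives 2 ⇒ 3. Definable operators are generic, so 4 ⇒ 1.

For 3 ⇒ 4, we follow Abiteboul and Vianu (1995). The relation "c has a smaller color than d" only grows during refinement, because the old color is the leading component. Each round is first-order definable: two sets of colors are compared by the least color in their symmetric difference. The final ordering is therefore an inflationary fixed point.

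The pass over the blocks is a second inflationary induction, which records visited blocks and retained facts. Admissibility is tested by a nested fixed point. The equivalences in Section 2.3 now give statement 4.

*Upper bound.* By the two lemmas, it suffices to search for an obstruction in which the set Λ₀ of labels with open cells has at most four members.

All definitions of Section 4.1 are invariant under applying an increasing bijection of ℚ ∩ [0,1] to the profile values. Hence only the *order pattern* of Λ₀ matters, that is, its types M and the relative order of its profile values, 0 and 1. With p predicates, a profile has at most $2^{4p}$ entries. There are thus doubly exponentially many patterns. We try one representative Λ₀ of each pattern that has an open cell of positive weight.

Let Λ\* be the largest closed set of labels in which only members of Λ₀ have open cells. Membership is checked by inspecting a label, its reversal, and their restrictions. We discard Λ₀ unless Λ₀ ⊆ Λ\*.

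Failure of propagation persists when labels are added, and each failure uses only finitely many labels. So Λ₀ extends to an obstruction of the required form exactly if propagation in Λ\* fails from every open cell of Λ₀.

The set Λ\* may be infinite. However, two labels with the same order pattern relative to Λ₀ are related by an increasing bijection that fixes all values in Λ₀. Such a bijection preserves Λ\* and propagation, so the two labels receive the same set $D_\lambda$. The relative pattern of a label also determines those of its reversal and restriction.

Propagation can therefore be computed on the doubly exponentially many relative patterns. The total time is doubly exponential in p and polynomial in the size of the rules. This also covers the rewriting of a Horn-ALCHI TBox.

*Lower bound.* Satisfiability of a concept name A with respect to an ELI⊥ TBox is ExpTime-hard (Baader, Brandt, and Lutz 2008). Add A ⊓ B ⊓ ∃t.B ⊑ ⊥ with fresh B and t, and let only A, B and t be stored.

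If A is unsatisfiable, every input has a unique maximal outcome. Otherwise, insert A(a), A(b), t(a,b) and t(b,a) into the state {B(a), B(b)}. Exchanging a and b swaps the two maximal outcomes. ∎

For local ontologies in general, the canonical operator is still coherent whenever any generic operator is. However, we cannot recognize when this happens.

**Theorem 5.** *It is undecidable whether a local rule ontology has a generic coherent operator.*

*Proof.* It is undecidable whether a context-free language L ⊆ Σ⁺ equals Σ⁺. Let Γ = Σ ∪ {#} for a fresh letter #, and put

L′ = L ∪ L# ∪ (Γ⁺ ∖ (Σ⁺ ∪ Σ⁺#)).

This language is effectively context-free. Use a stored binary predicate for each letter, and stored unary predicates Start and End. Translate an ε-free grammar for L′ into chain rules with auxiliary heads. Add a constraint forbidding any walk from Start to End that spells a word in L′. No stored facts are derived, so the ontology is local.

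Suppose v ∈ Σ⁺∖L. Insert two disjoint paths spelling v, leading from two Start-objects to End-objects a and b. Let the old state be {#(a,b), #(b,a)}. Either old fact can be retained, because neither v nor v# is in L′. They cannot both be retained, because v## ∈ L′. Exchanging the paths swaps the two maximal outcomes, so no generic operator is coherent.

Suppose L = Σ⁺. Then all nonempty walks from Start to End are forbidden. We show that the canonical operator is coherent. Let X be its current set and B the next block, and suppose X+f is admissible for some f ∈ B. By Lemma 1(c), this holds for every member of B.

If X ∪ B is inadmissible, it contains a forbidden walk. If B is unary, this walk needs only one fact of B, a contradiction. Otherwise, the source of the first B-edge on the walk is reachable from Start within X. By Lemma 1(a) and (C2), so is the source of every B-edge. Adding only the last B-edge of the walk then already creates a forbidden walk, again a contradiction. So B is accepted, and the final outcome is maximal. ∎

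## 5 Discussion and Conclusion

Conjunction does not prevent a deterministic, name-independent extension of the coherence update semantics. The canonical operator provides one for every rule ontology, together with a PDDL compilation that is polynomial in the rules and actions. Minimal change can be unattainable, as Example 2 shows. For local ontologies, symmetric inputs are the only reason: if every input has an invariant maximal outcome, the canonical operator always finds one.

Several questions remain open. Locality is used only to show that the symmetrized state is closed, and we do not know whether Theorem 1 holds with stored transitive roles. For Horn-ALCHI, a gap remains between ExpTime and 2ExpTime, and our decision procedure does not cover functionality. Finally, the compilation in Theorem 2 simulates a machine and has not been evaluated with planners. For practical use, computing the operator directly during successor generation may be preferable.

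## References

Abiteboul, S., and Vianu, V. 1995. Computing with first-order logic. *JCSS* 50.

Angluin, D. 1980. Local and global properties in networks of processors. *STOC*.

Artale, A.; Calvanese, D.; Kontchakov, R.; and Zakharyaschev, M. 2009. The DL-Lite family and relations. *JAIR* 36.

Baader, F.; Brandt, S.; and Lutz, C. 2008. Pushing the EL envelope further. *OWLED*.

Barto, L.; Butti, S.; and Dalmau, V. 2024. The Sherali-Adams and Weisfeiler-Leman hierarchies in (promise valued) constraint satisfaction problems. arXiv:2401.16998.

Borgwardt, S.; Hoffmann, J.; Kovtunova, A.; Krötzsch, M.; Nebel, B.; and Steinmetz, M. 2022. Expressivity of planning with Horn description logic ontologies. *AAAI*.

Borgwardt, S.; Nhu, D.; and Röger, G. 2025. Automated planning with ontologies under coherence update semantics. arXiv:2507.15120.

Borgwardt, S.; Nhu, D.; and Röger, G. 2026. Planning with Horn inclusions under coherence update semantics in DL-Lite. arXiv:2612.17000.

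Butti, S., and Dalmau, V. 2020. The complexity of the distributed constraint satisfaction problem. arXiv:2007.13594.

Cai, J.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Calvanese, D.; Kharlamov, E.; Nutt, W.; and Zheleznyakov, D. 2010. Evolution of DL-Lite knowledge bases. *ISWC*.

Carvalho, C., and Krokhin, A. 2014. On algebras with many symmetric operations. arXiv:1406.5061.

Chandra, A., and Harel, D. 1980. Computable queries for relational data bases. *JCSS* 21.

Dantsin, E.; Eiter, T.; Gottlob, G.; and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33.

De Giacomo, G.; Oriol, X.; Rosati, R.; and Savo, D. F. 2021. Instance-level update in DL-Lite ontologies through first-order rewriting. *JAIR* 70.

Eiter, T.; Ortiz, M.; Šimkus, M.; Tran, T.-K.; and Xiao, G. 2012. Query rewriting for Horn-SHIQ plus rules. *AAAI*.

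Grundke, C., and Röger, G. 2026. PDDL axioms are equivalent to least fixed point logic. *ICAPS*. arXiv:2510.14412.

Gurevich, Y., and Shelah, S. 1986. Fixed-point extensions of first-order logic. *Annals of Pure and Applied Logic* 32.

Ibáñez-García, Y.; Lutz, C.; and Schneider, T. 2014. Finite model reasoning in Horn description logics. *KR*.

Kun, G.; O'Donnell, R.; Tamaki, S.; Yoshida, Y.; and Zhou, Y. 2012. Linear programming, width-1 CSPs, and robust satisfaction. *ITCS*.

Lenzerini, M., and Savo, D. F. 2012. Updating inconsistent description logic knowledge bases. *ECAI*.
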